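# Near-optimal ordering and allocation in continuous review inventory models with general backorder costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a backordered unit costs a fixed amount plus an amount proportional to its delay, it may pay to serve a new customer ahead of a waiting one. We study ordering and allocation jointly in a single-item, continuous review model with compound Poisson demand, a fixed leadtime, linear holding costs and the average cost criterion. For every demand size distribution with finite mean, some $(s,S)$ policy that clears backorders after a constant delay costs at most 4.43 times the optimum. Without fixed ordering costs, a base-stock policy of this kind achieves the factor 3.17. No such guarantee holds under the customary first-come first-served rule: for demand sizes with finite variance, the ratio of its best cost to the optimum tends to infinity with the arrival rate. Without fixed ordering costs, we also determine the optimal cost up to an additive error that vanishes as the leadtime grows.

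**Keywords:** Inventory; Backorder costs; Stock allocation; Performance guarantees; Long leadtimes

## 1. Introduction

A shortage does two kinds of damage. Some is done when a customer is told to wait, and more accumulates during the wait. Hadley and Whitin [5] accordingly charge $\pi+pt$ for a unit that is backordered for $t$ time units. The two coefficients also serve as prices for constraints on the fill rate and on the average backlog.

Chen and Zheng [3] asked whether the classical policies remain optimal under this cost structure. They found the exact condition for the one-step loss function to be quasiconvex, verified it for the usual demand distributions, and showed that it can fail. Rosling [12], Huh et al. [7] and Adrián et al. [1] treat further cost models and demand processes.

This line of work takes the allocation of stock as given: customers are served first-come first-served (FCFS). But the fixed penalty of a waiting customer is sunk, while that of the next customer can still be avoided. Van Foreest, Teunter and Syntetos [14], whose work is closest to the present paper, pointed out that FCFS is therefore suboptimal. They showed that base-stock policies can be improved by reserving some stock for future demand. We know of no earlier result comparing either rule with the optimum over all ordering and allocation policies. That optimum is hard to reach by dynamic programming, because without FCFS the state includes every outstanding order.

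We consider the continuous review model of [3] under the average cost criterion, and leave the allocation free. The main result is distribution-free. Order according to an $(s,S)$ policy, and let a unit that would clear a backorder first wait on the shelf for a time $\tau$, during which a new customer may take it. With suitable $s$, $S$ and $\tau$, this policy is within a factor 4.43 of optimal for all costs, all leadtimes and all demand sizes with finite mean. Without fixed ordering costs the factor is 3.17, and the order-up-to level comes from minimizing a loss function that is always convex.

We also measure what FCFS gives up. When the loss function of [3] is convex, FCFS is optimal. Otherwise every $(s,S)$ policy is improved by abandoning it. Quasiconvexity is thus at issue only in the cases where FCFS itself is a restriction. The loss is unbounded. For demand sizes with finite variance, the optimal cost grows at most like the square root of the arrival rate, and the best FCFS cost grows strictly faster. Finally, for long leadtimes and no fixed ordering costs, we find the optimal cost up to a vanishing additive error, together with policies that attain it.

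Three ideas are borrowed. Postponing a release is a rent-or-buy decision, and the weights in Lemma 1 are those of Karlin et al. [8], which Lu and Chen [9] apply server by server to data centers. Averaging out the outstanding orders to obtain a lower bound comes from the long-leadtime analysis of lost sales and dual sourcing; see Goldberg et al. [4] and especially Xin and Goldberg [15]. Lemmas 5 and 6 are a verification argument of the kind used for barrier policies by Avram et al. [2]. Constant-factor guarantees are known for continuous review lost-sales systems (Hu [6]), where there is no backlog to allocate to.

Section 2 describes the model and determines when FCFS is optimal. Section 3 proves the guarantee without fixed ordering costs. Section 4 adds these costs and shows that FCFS has no guarantee. Section 5 treats long leadtimes.

## 2. Continuous review model

We first define the admissible policies, and then relate FCFS to the convexity of the loss function.

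Customers arrive in a Poisson process with rate $\lambda$. Their demand sizes are independent copies of a positive random variable $D$ with distribution function $\Phi$ and finite mean $\mu$. Let $D(t)$ be the total demand in $(0,t]$. The leadtime is $T>0$. The holding cost rate $h$ and the backorder costs $p$ and $\pi$ are positive, and each order costs $K\ge0$. Put

$$m=\lambda\mu,\qquad X(t)=D(t)-mt,\qquad H=h+p,\qquad \nu=\pi/H,\qquad \kappa=\frac{\mathrm e}{\mathrm e-1}.$$

A policy specifies the cumulative amounts ordered, $Q(t)$, backordered, $A(t)$, and released to waiting customers, $R(t)$. These real-valued processes are nondecreasing, right-continuous and zero before time 0. They may depend on past demand and on an independent random seed. The backlog and the on-hand inventory,

$$B(t)=A(t)-R(t),\qquad I(t)=Q(t-T)-D(t)+A(t)-R(t),\tag{1}$$

must be nonnegative. The process $A$ increases only at arrivals. A demand of size $d$ at time $t$ raises it by at least $(d-I(t-))^+$ and at most $d$. If $K>0$, then $Q$ is a step function and each step is an order. If $K=0$, ordering may also be continuous.

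The net inventory is $N=I-B$, so that $I\ge N^+$ and $B\ge N^-$. The inventory position is $\mathrm{IP}(t)=Q(t)-D(t)$. The cost of a policy is

$$\limsup_{t\to\infty}\frac1t E\Big[K\cdot(\text{number of orders in }[0,t])+\int_0^t(hI+pB)\,dz+\pi A(t)\Big].$$

Write $C^*$ for its infimum over all policies. FCFS is the allocation with $I=N^+$ and $B=N^-$ in which new demand is filled as far as stock allows. Write $C_F$ for the infimum over FCFS policies with arbitrary ordering.

With $x$ units on hand, demand is backordered at an expected rate of at least $\ell(x)=\lambda E(D-x)^+$. Equality holds if new demand is filled as far as stock allows, as it is in every policy we construct. The cost rate, apart from ordering, is then

$$hI+pB+\pi\ell(I)=c(I)-pN,\qquad\text{where } c(x)=Hx+\pi\ell(x).\tag{2}$$

The function $c$ is convex, and $c'(0+)=H-\lambda\pi$.

Now $N(t+T)$ is $\mathrm{IP}(t)$ minus an independent copy of $D(T)$. Under FCFS, a position $y$ therefore leads to the cost rate

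$$G(y)=E\,c\big((y-D(T))^+\big)-p(y-mT),$$

which is $\lambda$ times the loss function of [3, Section 3]. Hence $C_F\ge\min G$. If $K=0$, a base-stock policy attains this bound. In the same way, $C^*$ is at least the newsvendor cost

$$C_0(T)=\min_y\{hy+HE(X(T)-y)^+\}.\tag{3}$$

If $\lambda\pi\le H$, then $G$ is convex [3, Theorem 2]. Otherwise it is not, because its slope jumps at zero by $(H-\lambda\pi)\mathrm e^{-\lambda T}<0$.

An $(s,S)$ policy, with $s\le S$, orders up to $S$ whenever the position is below $s$. The case $s=S$ is a base-stock policy. The *reserve rule* with level $r$, as in [14], releases to waiting customers only the stock in excess of $r$. Under this rule,

$$N^+\le I\le\max\{r,N^+\}.\tag{4}$$

**Theorem 1.** *If $\lambda\pi\le H$, then $C^*=C_F$. If $\lambda\pi>H$, every $(s,S)$ policy costs strictly less under some reserve rule than under FCFS. In particular, for $K=0$ we have $C^*=C_F$ if and only if $G$ is convex.*

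**Proof.** In the first case $c$ is nondecreasing. By (2), keeping the orders of any policy and switching to FCFS cannot raise its cost.

In the second case, choose $r>0$ with $c'(r+)<0$. By (4), the reserve rule saves at a rate of at least $|c'(r+)|(I-N^+)$. Consider an order of size $q$. With a fixed positive probability, independently of $q$, three things happen: nobody arrives in the first half of its leadtime, more than $S^+$ units are demanded in the second half, and nobody arrives in the $T/2$ time units after its delivery. In that last interval there is no further delivery, $N<0$ and $I\ge\min\{r,q\}$. Orders occur at a positive rate and, after the first, have iid positive sizes. So the average saving is positive. □

## 3. Delayed release

This section evaluates a simple allocation rule and then derives a lower bound that holds for all policies. The two estimates involve the same convex function.

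The *delayed release rule* with delay $\tau\ge0$ keeps the backlog

$$B_\tau(t)=\sup_{t-\tau\le z\le t}N(z)^-.$$

This is at least $N(t)^-$. It rises only at arrivals, by exactly the demand that stock cannot cover, so the rule is admissible. In physical terms, a unit that FCFS would give to a waiting customer is put on the shelf instead. New customers take uncommitted stock first and then the most recently shelved units. A shelved unit that is still there after time $\tau$ is released. The case $\tau=0$ is FCFS.

Write $C(s,S,\tau)$ for the cost of $(s,S)$ ordering with this rule. The position regenerates at every order, so we may compute averages in the stationary version of the system. Let $o$ be its order rate, and put

$$f(\tau)=EB_\tau(0),\qquad a(\tau)=E\,\ell\big(N(0)+B_\tau(0)\big).$$

These are the mean backlog and the rate at which demand is backordered. The function $a$ is nonincreasing, and

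$$C(s,S,\tau)=Ko+hEN+Hf(\tau)+\pi a(\tau).\tag{5}$$

From now on let $u=\min\{\nu,T\}$.

**Lemma 1.** *For every $(s,S)$ policy, $f(w)=f(0)+\int_0^w a(\tau)\,d\tau$. Moreover, for some $\tau\in[0,u]$,*

$$C(s,S,\tau)\le Ko+\kappa\Big[hEN+\frac\pi u f(u)\Big].$$

**Proof.** The process $B^\circ(t)=\sup_{0\le z\le t}N(z)^-$ changes only at arrivals. A demand $d$ raises it by $(d-N(t-)-B^\circ(t-))^+$. Since $B^\circ(t)=B_t(t)$, its mean is $f(t)$ and its expected rate of increase is $a(t)$. This proves the first assertion.

It follows that $Hf+\pi a=H(f+\nu f')$ almost everywhere. Let $x=u/\nu\le1$ and $\beta=1/(1-\mathrm e^{-x})$. Average (5) over $\tau\in[0,u]$ with density proportional to $\mathrm e^{\tau/\nu}$. Since $\mathrm e^{\tau/\nu}(f+\nu f')$ is the derivative of $\nu\mathrm e^{\tau/\nu}f$, some $\tau$ satisfies

$$C(s,S,\tau)\le Ko+hEN+H\big[\beta f(u)-(\beta-1)f(0)\big].\tag{6}$$

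Put $\alpha=x\beta$. Then $1\le\alpha\le\kappa$, $\alpha\le\beta$ and $H\beta=\alpha\pi/u$. Thus the right side of (6) is at most

$$Ko+\alpha\Big[hEN+\frac\pi uf(u)\Big]-(\alpha-1)\big[hEN+Hf(0)\big].$$

The second bracket equals $E(hN^++pN^-)\ge0$. The first is at least as large, because $\pi/u\ge H$. The bound follows. □

For $0\le w\le T$, define

$$V_w=\sup_{T-w\le z\le T}X(z).$$

**Lemma 2.** *If $s=mT+2y$ and $S\ge s$, then $f(w)\le2E(V_w-y)^+$ for $0\le w\le T$.*

**Proof.** The position is always at least $s$. So, for $0\le t\le w$,

$$-N(t)\le\big[X(t)-X(w-T)-y\big]+\big[X(w-T)-X(t-T)-y\big].$$

The supremum over $t$ of the first bracket is distributed as $V_w-y$. By time reversal, that of the second is distributed as $M_w-y$, where $M_w=\sup_{0\le z\le w}X(z)$. Hence

$$f(w)\le E(V_w-y)^++E(M_w-y)^+.$$

Now $V_w$ is the sum of the mean-zero variable $X(T-w)$ and an independent copy of $M_w$. By Jensen's inequality, the second term is at most the first. □

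We turn to an arbitrary policy with finite cost $C$. There are horizons $\theta_j\to\infty$ for which $E\int_{\theta_j}^{\theta_j+2T}(I+B)\,dz$ stays bounded, since otherwise $C$ would be infinite. Along a subsequence, the expected averages over $[0,\theta_j+2T]$ of the order rate, inventory, backlog and backordering rate converge. Call the limits $\bar o,\bar I,\bar B,\bar A$, taking $\bar o=0$ if $K=0$, and put $\bar N=\bar I-\bar B$. Then

$$C\ge K\bar o+h\bar I+p\bar B+\pi\bar A.\tag{7}$$

Choose $t$ uniformly in $[0,\theta_j]$, independently of everything else. The demand path on $(t,t+T]$ is independent of $t$, the seed and the earlier demand. Measuring time from $t$, denote this path again by $D(z)$ and its centered version by $X(z)$. Hold the path fixed and take expectations over everything else. Applied to $I(t+z)$, $B(t+z)$, $A(t+z)-A(t)$ and $R(t+z)-R(t)$, this gives *averaged processes* $\tilde I,\tilde B,\tilde A,\tilde R$ on $[0,T]$.

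The averaged processes are nonnegative and nonanticipating. The last two are nondecreasing, and $\tilde A$ increases only at arrivals. The initial values are deterministic. Everything delivered in $(t,t+T]$ was ordered by time $t$, so the averaged cumulative delivery $q(z)$ is deterministic too. Hence

$$\tilde B(z)=\tilde B(0)+\tilde A(z)-\tilde R(z),\qquad \tilde I(z)=\tilde I(0)+q(z)-D(z)+\tilde A(z)-\tilde R(z).\tag{8}$$

As $j\to\infty$, with deterministic errors that are uniform in $0\le z\le z'\le T$,

$$E\tilde I(z)=\bar I+o(1),\qquad E\tilde B(z)=\bar B+o(1),\qquad \tilde I(z)-\tilde B(z)=\bar N-X(z)+o(1),\tag{9}$$

$$E[\tilde A(z')-\tilde A(z)]\le(z'-z)(\bar A+o(1)),\qquad 0\le q(z')-q(z)\le(z'-z)(m+o(1)).\tag{10}$$

The first two relations in (9) follow from the choice of $\theta_j$. The third follows because $\tilde I-\tilde B+X$ is deterministic, by (8). For (10), any nonnegative nondecreasing function $F$ satisfies

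$$\int_0^\theta[F(t+z')-F(t+z)]\,dt\le(z'-z)F(\theta+T).$$

Apply this to $EA(\cdot)$ and $EQ(\cdot-T)$. For the latter, $Q(\theta_j)\le I(t')+D(t')$ at every time $t'\in[\theta_j+T,\theta_j+2T]$ of the original system, so $EQ(\theta_j)\le m\theta_j+O(1)$.

**Lemma 3.** *For every policy with finite cost and $0\le w\le T$,*

$$E(V_w-\bar I+\bar B)^+\le\bar B+w\bar A,\qquad E(V_T-\bar I)^+\le T\bar A.$$

*Both inequalities remain true if $\bar I,\bar B,\bar A$ are replaced by larger numbers.*

**Proof.** By (9) and nonnegativity, $\tilde B(z)\ge(X(z)-\bar N)^+-o(1)$. Thus (8) gives

$$(V_w-\bar N)^+\le\tilde B(T-w)+\tilde A(T)-\tilde A(T-w)+o(1).$$

Taking expectations proves the first inequality. For $w=T$, the term $\tilde B(0)=\bar B+o(1)$ is deterministic. Hence $(V_T-\bar I)^+\le\tilde A(T)+o(1)$, which proves the second. The last assertion holds because $x^+$ is nondecreasing with slope at most one. □

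Define a new loss function and its minimum by

$$\hat G(y)=hy+\frac\pi uE(V_u-y)^+,\qquad \Lambda=\min_y\hat G(y).$$

This function is convex for every demand distribution. Since $\pi/u>h$, it is minimized at a quantile $y^*$ of $V_u$ of order $1-hu/\pi$.

**Theorem 2.** *For every $K\ge0$, $C^*\ge\Lambda$. If $K=0$ and $S=mT+2y^*$, then for some $\tau\in[0,u]$,*

$$C(S,S,\tau)\le2\kappa\Lambda\le\frac{2\mathrm e}{\mathrm e-1}\,C^*<3.17\,C^*.$$

**Proof.** Take any policy with finite cost. If $\nu\le T$, then $u=\nu$ and $\pi/u=H$, and the first inequality of Lemma 3 gives

$$\hat G(\bar N)\le h\bar N+H(\bar B+\nu\bar A)=h\bar I+p\bar B+\pi\bar A.$$

If $\nu>T$, the second gives $\hat G(\bar I)\le h\bar I+\pi\bar A$. In both cases (7) yields $C\ge\Lambda$.

For the stated base-stock policy, $EN=2y^*$. Lemmas 1 and 2 then bound its cost by $2\kappa\hat G(y^*)$. □

The same lemmas give a guarantee that involves no cost parameters. It applies to problems with constraints on the fill rate and the average backlog.

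**Corollary 1.** *Let $K=0$ and $i_0,b_0,a_0>0$. Suppose that some policy has long-run average inventory, backlog and backordering rate at most $i_0$, $b_0$ and $a_0$. Then one base-stock policy with delayed release keeps these averages at most $4i_0$, $4b_0$ and $4a_0$.*

**Proof.** Let $d=\min\{i_0,b_0\}$. The mean inventory under delay $\tau$ is $EN+f(\tau)$. By Lemma 1 and the monotonicity of $a$, we have $a(\tau)\le(f(\tau)-f(0))/\tau$.

If $d\le Ta_0$, take $\tau=d/a_0$ and $S=mT+2(i_0-b_0)$. Lemmas 2 and 3 give $f(\tau)\le2b_0+2d$, so the mean inventory is at most $2i_0+2d$. Also $f(0)\ge(EN)^-=2b_0-2d$, whence $a(\tau)\le4d/\tau=4a_0$.

If $d>Ta_0$, take $\tau=T$ and $S=mT+2i_0$. Then $f(T)\le2Ta_0<2d$, and all three bounds follow. □

The factor in Theorem 2 improves to one, uniformly over demand processes, as the leadtime becomes long compared with $\nu$.

**Corollary 2.** *Let $K=0$ and $n=\lfloor T/\nu\rfloor\ge1$, and let $S-mT$ attain the minimum in (3). Then for some $\tau\le\nu$,*

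$$C(S,S,\tau)\le\Big(1+\frac{4.5\,H}{\min\{h,p\}\sqrt n}\Big)C^*.$$

**Proof.** By (6), some $\tau$ gives a cost of at most $C_0(T)+\kappa H[f(\nu)-f(0)]$. Let $\eta$ be the difference of two independent copies of the demand process. On $[0,\nu]$, the process $N(0)-N(t)$ is distributed as $\eta$. Lévy's maximal inequality gives

$$f(\nu)-f(0)\le E\sup_{0\le t\le\nu}\eta(t)\le E|\eta(\nu)|.$$

For independent symmetric variables $\eta_i$, Khintchine's inequality [13] states that $E|\sum\eta_i|\ge E(\sum\eta_i^2/2)^{1/2}$. Together with the Cauchy–Schwarz inequality, this gives $E|\eta(T)|\ge E|\eta(n\nu)|\ge\sqrt{n/2}\,E|\eta(\nu)|$. Finally,

$$C^*\ge C_0(T)\ge\min\{h,p\}\,E|D(T)-S|\ge\tfrac12\min\{h,p\}\,E|\eta(T)|,$$

and $2\sqrt2\,\kappa<4.5$. □

## 4. Fixed ordering costs

We now extend Theorem 2 to $K>0$, and then show that no such theorem holds under FCFS. Put $\gamma=\sqrt{2Kh/m}$, so that $m\gamma$ is the economic order quantity cost.

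**Lemma 4.** *Let $K>0$.*

(a) *$C^*\ge m\min\{\gamma,\pi\}$.*

(b) *Some $s,S,\tau$ satisfy $C(s,S,\tau)\le2\kappa\Lambda+\sqrt\kappa\,m\gamma$.*

(c) *$\inf_{s,S}C(s,S,0)\le C^*+\pi m$.*

**Proof.** (a) Let $F(x)=\int_0^x(\gamma-hz/m)^+dz$, so that $0\le F\le K$. Under any policy, $F(I)$ rises only at deliveries, by at most $K$ each time. Suppose that a customer who demands $d$ finds $x$ units on hand and receives $d'\le d$ of them. Then $F(I)$ falls by at least $\gamma d'-hxd/m$. Summing over customers and taking expected averages gives

$$K\bar o\ge\gamma(m-\bar A)-h\bar I.$$

By (7), $C\ge\gamma(m-\bar A)+\pi\bar A$. Since $0\le\bar A\le m$, this proves (a).

(b) Let $U=\sum_{n\ge0}\Phi^n$ be the renewal function of the demand sizes, where $\Phi^n$ is the $n$-fold convolution. Take $s=mT+2y^*$ and $S=s+\Delta$. The order rate is $\lambda/U(\Delta)$, and the mean position is $s+\int_0^\Delta U(z)\,dz/U(\Delta)$. By Lemmas 1 and 2, some $\tau$ satisfies

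$$C(s,S,\tau)\le2\kappa\Lambda+\frac{\lambda K+\kappa h\int_0^\Delta U(z)\,dz}{U(\Delta)}.$$

Integrate the numerator and the denominator over $\Delta\in[0,x]$ with weight $1-\Phi(x-\Delta)$. The renewal identity $\int_{[0,x]}(1-\Phi(x-z))\,dU(z)=1$ shows that the denominator integrates to $x$, and the numerator to at most $Km+\kappa hx^2/2$. So for some $\Delta$ the fraction is at most $Km/x+\kappa hx/2$. Minimizing over $x$ proves (b).

(c) The fixed penalties never exceed $\pi m$ per unit time. It therefore suffices that $(s,S)$ policies attain the infimal cost when $\pi=0$. This is classical (cf. Zheng [16]), and we include the argument for our class of policies.

Let $G_0$ be the convex function $G$ with $\pi=0$, and let $g$ be the infimum of the corresponding $(s,S)$ costs. Write $\{G_0\le g\}=[s,s']$. Under any policy, consider the integral of $g-G_0(\mathrm{IP})$ from one order up to any time before the next. It is at most the integral of $(g-G_0)^+$ along the path that the position would follow with no further orders. If this path first enters $[s,s']$ at $y$, the conditional mean of the latter integral is at most $K$, because the $(s,y)$ policy costs at least $g$. The same holds from time 0. Summing over orders,

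$$E\int_0^t\big(g-G_0(\mathrm{IP})\big)\,dz\le K\big(1+E[\text{number of orders in }[0,t]]\big).$$

Hence $C^*\ge g$. □

**Theorem 3.** *For all $K\ge0$, all $h,p,\pi,\lambda,T>0$ and every demand size distribution with finite mean, there are $s,S,\tau$ with*

$$C(s,S,\tau)\le(2\kappa+\sqrt\kappa)\,C^*<4.43\,C^*.$$

**Proof.** Theorem 2 covers $K=0$, so let $K>0$. If $\gamma\le\pi$, then $C^*\ge m\gamma$ by Lemma 4(a) and $C^*\ge\Lambda$ by Theorem 2. The result follows from Lemma 4(b). If $\gamma>\pi$, then $C^*\ge\pi m$. By Lemma 4(c), the infimal cost of $(s,S)$ policies with $\tau=0$ is then at most $2C^*$. □

**Note.** If demand sizes are integers, only the integer part of $S-s$ matters. With $S-s$ and $\tau$ fixed, the cost is linear in $S$ between consecutive integers. So Theorem 3 holds with integer $s$ and $S$.

**Theorem 4.** *Fix $K\ge0$, $h,p,\pi,T>0$ and a demand size distribution with finite variance. As $\lambda\to\infty$, $C^*=O(\sqrt\lambda)$ while $C_F/\sqrt\lambda\to\infty$. In particular, $C_F/C^*\to\infty$.*

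**Proof.** Doob's inequality gives $\Lambda\le\hat G(0)\le2(\pi/u)\sqrt{\lambda T\,ED^2}$. Also $m\gamma=O(\sqrt\lambda)$. The first assertion follows from Theorem 2 and Lemma 4(b).

For the second, recall that $C_F\ge\min G$, and note that

$$G(mT+y)\ge hy^++\pi m\,P(X(T)\ge y).$$

Fix $M>0$. For $y\ge M\sqrt\lambda$, the first term is at least $hM\sqrt\lambda$. For smaller $y$, the central limit theorem keeps the probability away from zero, so the second term is at least a positive multiple of $\lambda$. Thus $\liminf C_F/\sqrt\lambda\ge hM$ for every $M$. □

**Note.** Theorem 4 covers simple Poisson demand and gamma demand sizes, for which $G$ is quasiconvex [3]. The divergence may be slow. For unit demands, a safety stock of order $\sqrt{\lambda\log\lambda}$ shows that $C_F=O(\sqrt{\lambda\log\lambda})$.

## 5. Long leadtimes

In this section $K=0$ and $T\to\infty$, with all other data fixed. Shortages then last a long time. During a shortage the shelf behaves like a dam, which is filled by deliveries, drained by new customers, and allowed to spill into the backlog. We first solve the control problem for this dam.

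Let $D_e$ have density $(1-\Phi(x))/\mu$ on $x\ge0$. Let $W$ be its renewal function, which is continuous on $[0,\infty)$ with $W(0)=1$. Define

$$\rho=\min_{x\ge0}\frac{\pi m+H\int_0^xW(z)\,dz}{W(x)}.\tag{11}$$

Subadditivity of $W$ gives $\int_0^xW\ge xW(x)/2$, so the minimum is attained. Let $r$ be a minimizer.

**Lemma 5.** *There is a function $v$, continuously differentiable on $[0,\infty)$ and zero for large $x$, with $-\pi\le v'\le0$, $v'(r)=0$ and $v(x)=v(0)-\pi x$ for $x<0$, such that*

$$Hx+mv'(x)+\lambda E[v(x-D)-v(x)]\ge\rho\qquad(x\ge0),\tag{12}$$

*with equality on $[0,r]$.*

**Proof.** For a function $\psi$ that vanishes on the negative axis, let $\Gamma\psi(x)=m[\psi(x)-E\psi(x-D_e)]$. If $v'=\psi-\pi$, then (12) reads $\Gamma\psi(x)\ge\rho-Hx$.

The renewal equation $\Gamma\psi_0(x)=\rho-Hx$, $x\ge0$, has the solution

$$\psi_0(x)=\frac1m\int_{[0,x]}\big(\rho-H(x-z)\big)\,dW(z)=\frac1m\Big[\rho W(x)-H\int_0^xW(z)\,dz\Big].$$

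By (11), $\psi_0\le\pi$, with equality at $r$. Thus $\Gamma\psi_0(r)\ge0$, that is, $r\le\rho/H$. For $x\ge0$ put

$$\psi_1(x)=\frac1m\int_{[0,x]}\big(\rho-H(x-z)\big)^+dW(z)+(x-\rho/H)^+,\qquad \psi=\min\{\pi,\psi_1\}.$$

On $[0,\rho/H]$ we have $\psi=\psi_1=\psi_0$, so $\Gamma\psi(x)=\rho-Hx$ there. The last term of $\psi_1$ is nondecreasing, so $\Gamma\psi_1\ge0$ everywhere. Where $\psi=\psi_1$ we have $\Gamma\psi\ge\Gamma\psi_1$, and where $\psi=\pi$ we have $\Gamma\psi\ge0$. Hence $\Gamma\psi(x)\ge0\ge\rho-Hx$ for $x\ge\rho/H$. Take $v(x)=\int_x^\infty(\pi-\psi(z))\,dz$. □

**Lemma 6.** *Let $J(z)=J(0)+q(z)-D(z)+A(z)-R(z)\ge0$ on $[0,k]$, with all terms nonanticipating and with $q,A,R$ starting at zero. Suppose that $q$ is absolutely continuous with $0\le q'\le m+\varepsilon$, that $A$ and $R$ are nondecreasing, and that $A$ increases only at arrivals. Then*

$$E\Big[H\int_0^kJ\,dz+\pi A(k)\Big]\ge k(\rho-\pi\varepsilon)-v(0).$$

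*If $q'=m$, $J(0)\le r$, and $A$ and $R$ act only as needed to keep $J$ in $[0,r]$, then the left side is at most $k\rho+v(0)$.*

**Proof.** Consider $v(J)+\pi A$. Inflow changes it at the rate $q'v'(J)\ge mv'(J)-\pi\varepsilon$. Releases cannot lower it. Since $v'\ge-\pi$, a demand $d$ changes it by at least $v(J(z-)-d)-v(J(z-))$. Taking expectations and using (12),

$$Ev(J(k))-Ev(J(0))+\pi EA(k)\ge E\int_0^k(\rho-HJ-\pi\varepsilon)\,dz.$$

Since $0\le v\le v(0)$ on $[0,\infty)$, the lower bound follows. In the second situation, releases occur only at $r$, where $v'=0$, and $A$ rises by exactly $(d-J(z-))^+$. Every step above is then an equality with $\varepsilon=0$, which gives the upper bound. □

**Lemma 7.** *Let $\xi$ be integrable and independent of $X(T)$, with a distribution that does not depend on $T$. As $T\to\infty$, uniformly in $y$,*

(a) *$P(|X(T)+\xi-y|\le M)\to0$ for each $M$;*

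(b) *$P(X(T)+\xi>y)=P(X(T)>y)+o(1)$;*

(c) *$E(X(T)+\xi-y)^+=E(X(T)-y)^++E\xi\cdot P(X(T)>y)+o(1)$.*

**Proof.** For a sum of $n$ iid nondegenerate variables, the largest probability of an interval of given length tends to zero as $n\to\infty$ [11, Chapter III]. Adding an independent variable cannot increase it. This proves (a). The errors in (b) and (c) are at most the expectations of $1$ and of $|\xi|$ over the event $\{|X(T)-y|\le|\xi|\}$. Both vanish by (a), applied to $X(T)$ alone, and dominated convergence. □

Let $y_T$ attain the minimum in (3). The *smoothed policy* with window $w>0$ initially orders $m(T+w/2)+y_T$. Afterwards it orders continuously at the rate $[D(t)-D(t-w)]/w$, where $D(t)=0$ for $t<0$. It allocates by the reserve rule with the level $r$ from (11). Write $C_w(T)$ for its cost.

**Theorem 5.** *Let $K=0$. For every demand size distribution with finite mean, as $T\to\infty$,*

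$$C^*=C_0(T)+\frac hH\,\rho+o(1),\qquad C_F=C_0(T)+\frac hH\,\pi m+o(1).$$

*Moreover, $\lim_{w\to\infty}\limsup_{T\to\infty}\,[C_w(T)-C^*]=0$.*

**Proof.** *The FCFS cost.* Since $\ell(0)=m$ and $\ell(x)\to0$ as $x\to\infty$, Lemma 7(a) gives $E\ell((y-X(T))^+)=mP(X(T)>y)+o(1)$. By Lemma 7(c) with the constant $\xi=\pi m/H$,

$$G(mT+y)=hy+HE\big(X(T)+\pi m/H-y\big)^++o(1)$$

uniformly in $y$. Minimizing gives the formula for $C_F$.

*The lower bound.* Fix $0<k<T$ and a policy with finite cost $C$. For its averaged processes, let

$$Z=\frac1k\Big[H\int_{T-k}^T\tilde I\,dz+\pi\big(\tilde A(T)-\tilde A(T-k)\big)\Big].$$

By (9) and (10), $EZ\le H\bar I+\pi\bar A+o(1)$ as $j\to\infty$.

Condition on the demand path up to $T-k$. By (8), (10) and Lemma 6, the conditional mean of $Z$ is at least $\rho_k-o(1)$, where $\rho_k=\rho-v(0)/k$. It is also at least $H(\bar N-X(T-k))-o(1)$, because $\tilde I\ge\bar N-X-o(1)$ and $X$ is a martingale. Therefore

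$$
\begin{aligned}
C&\ge H\bar I+\pi\bar A-p\bar N\\
&\ge E\max\{H(\bar N-X(T-k)),\rho_k\}-p\bar N\\
&=h\bar N+HE\big(X(T-k)+\rho_k/H-\bar N\big)^+\\
&\ge C_0(T-k)+h\rho_k/H .
\end{aligned}
$$

By Lemma 7(c), $C_0(T)-C_0(T-k)\to0$. Letting $T\to\infty$ and then $k\to\infty$ gives $\liminf[C^*-C_0(T)]\ge h\rho/H$.

*The upper bound.* Fix $w$. Under the smoothed policy, for $t\ge T+w$,

$$N(t)=y_T-[X(t)-X(t-T)]-\xi,\qquad \xi=\frac1w\int_0^w[X(t-T)-X(t-T-z)]\,dz .$$

Here $\xi$ has mean zero and satisfies the hypotheses of Lemma 7. Since $P(X(T)>y_T)\le h/H$, we obtain

$$E(hN^++pN^-)=C_0(T)+o(1),\qquad P(N<0)\le h/H+o(1).$$

The remaining cost rate is $\delta=H(I-N^+)+\pi\ell(I)$. By (4), $0\le\delta\le Hr+\pi m$. The delivery rate $q'$ has mean $m$, and $E|q'-m|=\varepsilon_w$, where $\varepsilon_w=E|X(w)|/w\to0$ as $w\to\infty$.

Consider an interval $[t,t+k]$ and a number $M>r$. Except on an event of probability at most $2mk/M$, both the demand and the deliveries in the interval are at most $M$. Outside that event there are three cases.

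*Case 1:* $N(t)\ge2M$. Then $I=N\ge M$ throughout, so $\delta\le\pi\ell(M)$.

*Case 2:* $|N(t)|<2M$. By Lemma 7(a), this has probability $o(1)$.

*Case 3:* $N(t)\le-2M$. Then $N<0$ throughout. So $\delta=c(I)$, and $I$ moves as a dam on $[0,r]$ with inflow rate $q'$. Let $J$ be the same dam with inflow rate $m$, started at $I(t)$ and facing the same demands. Neither a demand nor overflow increases $|I-J|$, so $|I-J|\le\int_t^{t+k}|q'-m|\,dz$. The function $c$ has Lipschitz constant at most $H+\lambda\pi$. Given any history up to $t$ with $N(t)\le-2M$, Lemma 6 bounds the conditional mean of $\int_t^{t+k}c(J)\,dz$ by $k\rho+v(0)$.

These estimates are uniform in $t\ge T+w$. Together they give

$$\limsup_{T\to\infty}[C_w(T)-C_0(T)]\le\frac hH\Big(\rho+\frac{v(0)}k\Big)+(H+\lambda\pi)k\varepsilon_w+\pi\ell(M)+\frac{2mk(Hr+\pi m)}M .$$

Let $M\to\infty$, take $k=\varepsilon_w^{-1/2}$, and let $w\to\infty$. The right side tends to $h\rho/H$. With the lower bound, this proves the remaining assertions. □

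**Note.** In this limit, the extra cost caused by the fixed penalty is linear in $\pi$ under FCFS. Under optimal allocation it is at most of order $\sqrt\pi$, provided that $ED^2<\infty$. Indeed, $W(x)\ge x/ED_e$ and $\int_0^xW\le xW(x)$, so (11) gives $\rho\le\sqrt{2H\pi\lambda\,ED^2}$. For exponential demand sizes, $W(x)=1+x/\mu$, and if $\lambda\pi\ge H$ then

$$\rho=\mu\sqrt{H(2\lambda\pi-H)},\qquad r=\rho/H-\mu .$$

The reserve vanishes exactly at the threshold $\lambda\pi=H$ of Theorem 1. (For background on finite dams, see Moran [10].)

We have not identified an exactly optimal policy for a finite leadtime, and we do not claim that the constants in Theorems 2 and 3 are sharp. The periodic review model, and the analogue of Theorem 5 for $K>0$, are not treated here.
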